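# A Short Proof of Termination for a Variable-Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bard's theorem, in Greenstadt's paper on variable-metric methods, states that Greenstadt's first correction yields the inverse Hessian and the stationary point of a quadratic function of $N$ variables in $N$ steps. It assumes exact line searches, well-defined corrections, and either a nonsingular Hessian with independent steps or a positive-definite Hessian with nonzero steps. The theorem is proved here in full, without conjugate directions and without the Fletcher-Powell induction. The error in the point and the columns of the error in the matrix span a single subspace, and a one-step calculation shows that this subspace shrinks. A short verification of Greenstadt's variational formula is included. An appendix extends the count to runs in which some searches are inexact or some corrections are omitted.

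*Key Words and Phrases.* Variable-metric, quasi-Newton method, quadratic termination, least-change correction.

**1. The Variable-Metric Method.** A variable-metric method for minimizing a function $f$ of $N$ real variables carries a point $x_k$ and a symmetric matrix $H_k$, which is meant to approximate the inverse Hessian. With $g_k=\nabla f(x_k)$, one cycle consists of

$$\sigma_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+\sigma_k,\qquad y_k=g_{k+1}-g_k,\qquad H_{k+1}=H_k+E_k. \tag{1-1}$$

The line search is called *exact* if $\alpha_k$ makes $f(x_k-\alpha H_kg_k)$ stationary in $\alpha$. In that case

$$\sigma_k^Tg_{k+1}=0. \tag{1-2}$$

The correction $E_k$ is symmetric, and is chosen to satisfy the *DFP condition*

$$H_{k+1}y_k=\sigma_k. \tag{1-3}$$

The first such method was Davidon's [2]. Fletcher and Powell [3] showed that it terminates on a positive-definite quadratic. Greenstadt [1] obtained new corrections by making $E_k$ as small as possible in a weighted norm. The one formally stated theorem of his paper, proved by Bard in its appendix, is that the first of these corrections, $E_I$, also gives termination.

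Bard's proof follows Fletcher and Powell, as does the usual textbook proof [5] for Broyden's family of corrections [4]. It compares each step with all the earlier ones, so as to establish by a simultaneous induction that

$$H_jy_i=\sigma_i,\qquad \sigma_j^TG\sigma_i=0\qquad(i<j), \tag{1-4}$$

where $G$ is the Hessian. We shall show that these relations can be dispensed with.

Section 2 derives $E_I$. Section 3 contains the theorem and its proof, and Section 4 compares that proof with earlier ones. No outside result is used in any of the proofs.

**2. The Variational Formula.** We omit the subscript $k$ in this section. Let $W$ be symmetric and positive definite, let $y\ne0$, and put $r=\sigma-Hy$. Greenstadt's problem is to minimize

$$Q(E)=\operatorname{Tr}(WEWE^T)\qquad\text{subject to}\qquad E^T=E,\quad Ey=r. \tag{2-1}$$

His solution [1, Eq. (2-24)] can be written as

$$E=uc^T+cu^T,\qquad\text{where}\quad c=W^{-1}y,\quad \tau=y^Tc,\quad u=\frac r\tau-\frac{y^Tr}{2\tau^2}\,c. \tag{2-2}$$

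To verify it, note that $u^Ty=y^Tr/(2\tau)$, so that $Ey=\tau u+(u^Ty)c=r$. Every other admissible matrix is $E+Z$, with $Z$ symmetric and $Zy=0$. Since $WEW=(Wu)y^T+y(Wu)^T$, we have $\operatorname{Tr}(WEWZ)=2(Wu)^TZy=0$, and hence

$$Q(E+Z)=Q(E)+Q(Z). \tag{2-3}$$

Now $Q(Z)$ is the sum of the squares of the elements of $W^{1/2}ZW^{1/2}$, which is positive unless $Z=0$. Thus (2-2) is the unique minimizer.\*

The choice $W^{-1}=H$ gives

$$E_I=\frac1\tau\left\{\sigma y^TH+Hy\sigma^T-\left(1+\frac{y^T\sigma}{\tau}\right)Hyy^TH\right\},\qquad \tau=y^THy. \tag{2-4}$$

This formula is used whenever $\tau\ne0$, whether or not $H$ is definite. We need only three facts about it, all of which can be read from (2-4):

- It is symmetric.
- It satisfies $E_Iy=\sigma-Hy$, which is (1-3).
- Its columns are linear combinations of $\sigma$ and $Hy$.

\* No novelty is claimed for this section. Treatments of (2-1) as a least-squares problem in the space of symmetric matrices are given by Dennis and Moré [6] and by Güler, Gürtuna and Shevchenko [7].

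**3. The Problem of Termination.** We can now state and prove the theorem.

**THEOREM 1** (Bard). *Let $f(x)=a+b^Tx+\frac12x^TGx$, with $G$ symmetric. Let $H_0$ be any symmetric matrix and $x_0$ any point. Carry out (1-1) for $k=0,\dots,N-1$, with exact line searches and the correction $E_I$ (whose definition requires $y_k^TH_ky_k\neq0$). Suppose that either*

*(a) $G$ is nonsingular and $\sigma_0,\dots,\sigma_{N-1}$ are linearly independent, or*

*(b) $G$ is positive definite and $\sigma_0,\dots,\sigma_{N-1}$ are nonzero.*

*Then $H_N=G^{-1}$ and $g_N=0$, that is, $x_N=-G^{-1}b$.*

*Proof.* In both cases $G$ is nonsingular. Move the origin to the stationary point of $f$. This changes none of $g_k,\sigma_k,y_k,H_k$, and gives $g_k=Gx_k$ and $y_k=G\sigma_k$. Put

$$D_k=H_k-G^{-1},\qquad V_k=\text{the span of }x_k\text{ and the columns of }D_k. \tag{3-1}$$

We must show that $V_N=\{0\}$.

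Substituting $H_k=G^{-1}+D_k$, we find

$$\sigma_k=-\alpha_k(x_k+D_kg_k)\in V_k,\qquad H_ky_k=\sigma_k+D_ky_k\in V_k. \tag{3-2}$$

The step adds to $x_k$, and to the columns of $D_k$, only combinations of these two vectors. Hence $V_{k+1}\subseteq V_k$. By (1-2), (1-3) and symmetry,

$$y_k^Tx_{k+1}=\sigma_k^Tg_{k+1}=0,\qquad y_k^TD_{k+1}=(H_{k+1}y_k-\sigma_k)^T=0. \tag{3-3}$$

Therefore

$$V_{k+1}\subseteq V_k\cap y_k^{\perp}. \tag{3-4}$$

In case (a), $V_N$ is orthogonal to the $N$ independent vectors $y_k=G\sigma_k$. In case (b), $y_k^T\sigma_k>0$, so $\sigma_k$ lies in $V_k$ but not in $V_{k+1}$, and the dimension falls at each of the $N$ steps. In either case $V_N=\{0\}$. ∎

The nonsingularity of $H_0$, assumed in [1], was not needed. Since only the three facts listed after (2-4) were used, the same proof applies to every well-defined correction of Broyden's family, including DFP and BFGS. It does not apply to Greenstadt's second correction ($W=I$), whose columns involve $y_k$, a vector that need not lie in $V_k$.

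**4. Comparison with Earlier Proofs.** However tersely it is written, the Fletcher-Powell argument has to do four things:

1. Deduce, from an inductive hypothesis about all the earlier steps, that the new step is conjugate to them.
2. Show that the new gradient remains orthogonal to the earlier steps.
3. Show that the new correction preserves all the earlier DFP conditions.
4. In case (b), pass from conjugacy to linear independence.

It then draws the conclusions about $H_N$ and $g_N$ separately. In Section 3 all of this is replaced by the four identities (3-2) and (3-3). Each of them concerns a single step and needs no hypothesis about the preceding steps. Both conclusions come at once from $V_N=\{0\}$.

The classical relations become consequences. For $i<j$, (3-4) shows that $V_j$ is orthogonal to $y_i$. Applied to the columns of $D_j$ and to $\sigma_j$, this is exactly (1-4).

The idea of proving termination by counting dimensions is not new. O'Leary [8] showed that Broyden's nonsymmetric methods confine the residuals to nested subspaces of decreasing dimension. The argument closest in form to ours is that of Vavasis [9]. For a different secant method on a positive-definite quadratic, he proves an inclusion of the shape (3-4) for Krylov spaces of a transformed Hessian, and he points out that this avoids an induction spanning the iterations. His spaces do not measure the error in $H_k$.

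The error in the matrix has also been studied on its own, notably by Broyden [10]. Ji [11, Proposition 2.1] shows that the null space of the error in the Hessian estimate grows, *provided* that each step is orthogonal to that null space in a suitable inner product. Powell [12], [13] proved termination theorems for more general algorithms. As we recall them, his arguments follow a growing subspace on which the estimate is already correct, a viewpoint dual to ours. We have not been able to re-examine those papers.

The device offered here is to put the error in the point into the same span as the columns of the error in the matrix. The step then lies in that span automatically, by (3-2), so that no orthogonality has to be imposed on it or proved for it. We have not found this proof in the literature.

**5. Conclusions.** Bard's theorem rests on two observations. A step never takes the errors outside the subspace which they already span, because it is built from $\sigma_k$ and $H_ky_k$. An exact search and the DFP condition together make the new errors orthogonal to $y_k$. The first observation holds without the hypotheses of the second, and the Appendix takes advantage of this.

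## APPENDIX

### Proof of Termination When Some Searches or Corrections Are Omitted

**THEOREM 2.** *Let $f$ be quadratic, with nonsingular Hessian $G$ and stationary point $x^*$, and let $H_0$ be symmetric. Carry out $m$ steps of (1-1), where each $\alpha_k$ is arbitrary and each $E_k$ is any symmetric matrix, possibly zero, whose columns lie in the span of $\sigma_k$ and $H_ky_k$. Call step $k$ complete if it satisfies (1-2), (1-3) and $\sigma_k^Ty_k\ne0$. Let $d\le N$ be the dimension of the span of $x_0-x^*$ and the columns of $H_0-G^{-1}$.*

*Then at most $d$ of the steps are complete. If exactly $d$ are complete, then $H_m=G^{-1}$ and $x_m=x^*$.*

*Proof.* Move the origin to $x^*$ and define $V_k$ by (3-1), so that $\dim V_0=d$. The relations (3-2) hold at every step, and hence $V_{k+1}\subseteq V_k$. At a complete step (3-3) holds as well, so $\sigma_k$ lies in $V_k$ but not in $V_{k+1}$. Thus $\dim V_m$ is at most $d$ minus the number of complete steps. ∎

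In particular, let $G$ be positive definite, let the searches be exact, and let the steps be nonzero until $x^*$ is reached. Then every step at which a correction of Broyden's family is made is complete. If $p$ corrections are omitted, $x^*$ is therefore reached within $N+p$ steps. This bound is due to Kolda, O'Leary and Nazareth [14].

---

1. J. GREENSTADT, "Variations on variable-metric methods" (with an appendix by Y. Bard), *Math. Comp.*, v. 24, 1970, pp. 1-22.
2. W. C. DAVIDON, *Variable Metric Method for Minimization*, AEC Res. and Develop. Report ANL-5990 (Rev.), 1959.
3. R. FLETCHER & M. J. D. POWELL, "A rapidly convergent descent method for minimization," *Comput. J.*, v. 6, 1963, pp. 163-168.
4. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368-381.
5. R. FLETCHER, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987, Chapter 3.
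6. J. E. DENNIS, JR. & J. J. MORÉ, "Quasi-Newton methods, motivation and theory," *SIAM Rev.*, v. 19, 1977, pp. 46-89.
7. O. GÜLER, F. GÜRTUNA & O. SHEVCHENKO, "Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates," *Optim. Methods Softw.*, v. 24, 2009, pp. 45-62.
8. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231-235.
9. S. A. VAVASIS, *A New Secant Method for Unconstrained Optimization*, arXiv:0808.2316, 2008.
10. C. G. BROYDEN, "The convergence of a class of double-rank minimization algorithms. 1," *J. Inst. Math. Appl.*, v. 6, 1970, pp. 76-90.
11. Z.-Y. JI, *Improving Quasi-Newton Methods via Image and Projection Operators*, arXiv:2508.10211, 2025.
12. M. J. D. POWELL, "Quadratic termination properties of minimization algorithms. I, II," *J. Inst. Math. Appl.*, v. 10, 1972, pp. 333-357.
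13. M. J. D. POWELL, "Quadratic termination properties of Davidon's new variable metric algorithm," *Math. Programming*, v. 12, 1977, pp. 141-147.
14. T. G. KOLDA, D. P. O'LEARY & L. NAZARETH, "BFGS with update skipping and varying memory," *SIAM J. Optim.*, v. 8, 1998, pp. 1060-1083.
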